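# A semantic characterization of small-rank 2-decision lists in terms of integer comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum proved that every decision tree of rank $k$ can be written as a decision list of width $k$, and Galesi described the syntax of the lists so obtained, the *tree-like* lists. We ask what can prevent a narrow list from being *equivalent* to a tree-like list of small rank. For width two there is essentially one obstacle: the list may be able to compare two long integers. If $\kappa$ is the bit length of the longest comparison obtainable from the list by substituting literals and constants for its $n$ variables, then the least rank of an equivalent tree lies between $\kappa$ and $O((\kappa+1)\log n)$. We also show that the logarithm is necessary, and that the characterization fails for width three.

## 1 Introduction

Decision lists were defined in [R], and the rank of a decision tree in [EH]. Blum [Bl] turned trees of rank $k$ into $k$-decision lists, and Galesi [G] proved that these trees correspond exactly to the tree-like lists of rank $k$. Being tree-like depends on how a list is written. It does not tell us whether the *function* computed by a given list has a tree of small rank.

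For width one this is always the case. For width two it is not: a 2-decision list can test whether $x=y$, or whether $x>y$, for two $k$-bit integers, and both tests need rank at least $k$. Our question is whether anything else can force a 2-decision list to have large rank.

Let $r(f)$ be the least rank of a tree for $f$, and let $\kappa(f)$ be the largest $k$ such that some comparison of $k$-bit integers is a projection of $f$. We prove that:

- every 2-decision list of length $m$ satisfies $\kappa\le r\le(12\kappa+4)\log m$ (Theorem 1);
- in a class of such functions closed under projections, the largest rank on $n$ variables is therefore either $O(\log n)$ or $\Omega(n)$ (Theorem 2);
- the logarithm cannot be lowered, since some lists with $\kappa\le3$ need rank $\Omega(\log n)$ and tree-like length $n^{\Omega(\log n)}$ (Theorem 3), and the product $\kappa\log n$ is optimal up to a factor $\log\log n$ also for growing $\kappa$ (Theorem 4);
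- for width three, rank $\Omega(n)$ is possible with $\kappa\le1$, and the gap of Theorem 2 disappears (Theorem 5).

The closest earlier results that we know concern monotone 2-DNFs, that is, graphs. A graph without a large induced matching has polynomially many maximal independent sets [BY, Al]. Its function then has a small DNF and a small CNF, and so has polylogarithmic rank by [EH]. Yolov [Y] extended the counting result to monotone DNFs of bounded width, and Razgon [Ra] classified the OBDD size of monotone 2-CNFs by a related parameter. These results do not cover negated variables or alternating outputs. We allow both, and alternation brings in the new obstacle $x>y$. The general bounds on rank in terms of certificate complexity [DM] do not help here, since even a 1-decision list can need certificates of size $n$. Theorem 1 can also be read as a hardness condensation result, in the spirit of [GNRS], with projections in place of restrictions.

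We borrow two ideas. The counting in Section 5.2 adapts the proof of the Sauer–Shelah lemma by counting shattered sets, which is used as a halving argument in [AHHM]. Section 4 restates known facts about majority-closed sets and median graphs [BP, BC]. Theorem 4 has qualitative relatives for other measures, namely the regularity of edge ideals [CKV] and self-directed learning [K], but uses neither.

## 2 Preliminaries

### 2.1 Decision lists and decision trees

Logarithms are in base 2. A *term* is a conjunction of literals on distinct variables. A *decision list* of length $m$ is a sequence of *items* $(t_1,b_1),\dots,(t_m,b_m)$, where the $t_i$ are terms, $t_m=1$, and the *outputs* $b_i$ are in $\{0,1\}$. Item $j$ *fires* on an input if $t_j$ is the first true term, and the value of the list is then $b_j$. The *default* is $b_m$. In a *$k$-decision list* ($k$-DL) every term has at most $k$ literals. Repeated terms can be deleted, so a 2-DL on $n$ variables may be assumed to have $m\le 2n^2+1$.

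A leaf has rank 0. A tree whose two subtrees have ranks $r_0,r_1$ has rank $r_0+1$ if $r_0=r_1$, and $\max(r_0,r_1)$ otherwise. A variable may be repeated along a path. We write $r(f)$ for the least rank, and $s(f)$ for the least number of leaves, of a tree computing $f$. By [EH],
$$2^{r(f)}\le s(f)\le (en)^{r(f)}.$$
The translations of [G] between trees and tree-like lists preserve rank and match leaves with items. So $r(f)$ and $s(f)$ are also the least rank and the least length of a tree-like list for $f$, and we can work with trees throughout.

### 2.2 Projections and comparisons

A *projection* of $f$ is obtained by replacing each variable by a constant or a literal. Several variables may receive the same literal. A projection of a $k$-DL function is again a $k$-DL function.

**Lemma 2.1** *If $g$ is a projection of $f$, then $r(g)\le r(f)$ and $s(g)\le s(f)$. If $f$ is not constant, there are variables $v,v'$ with*
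$$r(f)\ge1+\min_a r(f|_{v=a}),\qquad s(f)\ge s(f|_{v'=0})+s(f|_{v'=1}).$$

**Proof.** For the first statement, perform the substitution in a tree for $f$: exchange the subtrees of a node that receives a negated variable, and replace a node that receives a constant by the appropriate subtree. For the second, take the root variable of an optimal tree. □

**Definition 2.1** *Read $x=x_1\dots x_k$ and $y=y_1\dots y_k$ as binary integers, most significant bit first. A* comparison of order $k$ *is one of the functions*
$$x=y,\quad x\ne y,\quad x<y,\quad x\le y,\quad x>y,\quad x\ge y.$$
*We let $\kappa(f)$ be the largest order of a comparison that is a projection of $f$, or 0 if there is none.*

Clearly $\kappa$ does not increase under projections. Giving $x_h$ and $y_h$ a common value turns a comparison of order $k$ into one of order $k-1$, where order 0 means a constant. By Lemma 2.1 and induction, a comparison of order $k$ has rank at least $k$. Hence, for every $f$,
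$$\kappa(f)\le r(f).\tag{1}$$

An input with $x=y$ is called *diagonal*.

**Remark 1** *Consider a conjunction of at most two constants or literals on $x,y$. If it is true on all diagonal inputs, it is identically true. If it is false on all diagonal inputs, it is identically false, or it is $x_h\bar y_h$ or $\bar x_hy_h$ for some $h$.*

## 3 Paired decision lists

Our main argument will produce lists of the following kind.

**Definition 3.1 (Paired lists)** *A decision list on $x_1,y_1,\dots,x_k,y_k$ with default $b$ is* paired of order $k$ *if:*

- *its terms are distinct, and each one except the last is $x_h\bar y_h$ or $\bar x_hy_h$ for some $h$ (we say that the item belongs to* pair $h$*);*
- *every pair has an item with output $\bar b$.*

**Examples of paired lists**

1. $(x_1\bar y_1,1),(\bar x_1y_1,1),(x_2\bar y_2,1),(\bar x_2y_2,1),(1,0)$ computes $x\ne y$.
2. $(x_1\bar y_1,1),(\bar x_1y_1,0),(x_2\bar y_2,1),(\bar x_2y_2,0),(1,0)$ computes $x>y$.
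3. $(x_1\bar y_1,1),(x_2\bar y_2,1),(1,0)$ is not a comparison, but the substitution $x_2:=y_1$, $y_2:=x_1$ turns it into $x_1\ne y_1$.

The items of different pairs may be interleaved arbitrarily. Nevertheless a long comparison is always present.

**Lemma 3.1** *If $g$ is computed by a paired list of order $k$, then $k\le6\kappa(g)+1$.*

**Proof.** Write $\kappa=\kappa(g)$ and let $b$ be the default. Insert every missing term $x_h\bar y_h$ or $\bar x_hy_h$ just before the last item, with output $b$. The function does not change, and every pair now has a first and a second item. Exchanging $x_h$ and $y_h$ if necessary, assume that the first has term $x_h\bar y_h$.

The *span* of a pair is the interval between the positions of its two items. To *drop* a pair is to set both its variables to 0, which deletes its items. A pair is *early* if its first item has output $\bar b$, and *late* otherwise.

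Suppose first that all pairs are early. We show that $k\le3\kappa$. Let $p$ be the number of pairs with both outputs $\bar b$. Among the other pairs, choose a maximal family of disjoint couples $\{h,h'\}$ such that the spans of $h$ and $h'$ intersect. Let $c$ be the number of couples, and let $u=k-p-2c$ be the number of pairs left over.

The spans of the pairs left over are disjoint. If we drop all other pairs and renumber, the list outputs $\bar b$ exactly when $x>y$. So $u\le\kappa$.

Now drop instead the pairs left over, and in each couple substitute $x_{h'}:=y_h$ and $y_{h'}:=x_h$. Since the spans intersect, both first items of the couple precede both second items. The first items become $(x_h\bar y_h,\bar b)$ and $(\bar x_hy_h,\bar b)$, so the second items never fire. The list outputs $\bar b$ exactly when $x\ne y$, on $p+c$ pairs. So $p+c\le\kappa$, and $k\le3\kappa$.

In general, dropping the late pairs shows that at most $3\kappa$ pairs are early. If there are late pairs, drop the early ones and take the late pair whose second item comes last. This item has output $\bar b$. Fix the two variables of the pair so that its term is true. We obtain a paired list with default $\bar b$, in which all other late pairs keep both items and have become early. So at most $3\kappa+1$ pairs are late. □

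## 4 Some remarks on 2-CNF formulas

The inputs on which a given item of a 2-DL fires are the solutions of a 2-CNF. In this section $R$ is the nonempty solution set of a 2-CNF. A set of literals is *feasible* if some element of $R$ makes them all true. We write $p\Rightarrow q$ and $p\equiv q$ for implication and equivalence on $R$.

**Lemma 4.1** *A set of literals is feasible if all its subsets of size at most two are feasible.*

**Proof.** The coordinatewise majority of three elements of $R$ is in $R$, because in each clause some literal is true in two of them. Now use induction on the size of the set. If it has at least three literals, omit each of three of them in turn, and take the majority of the three solutions obtained. □

The next lemma is a form of the fact that pairwise crossing hyperplanes of a median graph meet in a cube.

**Lemma 4.2** *Let $l_1,\dots,l_k$ be literals that take all $2^k$ combinations of values on $R$. Call a literal, and its variable,* tied to $h$ *if it is equivalent on $R$ to $l_h$ or to $\bar l_h$. There is an assignment $\gamma$ to the untied variables such that every $z\in R$ stays in $R$ when its untied variables are overwritten by $\gamma$.*

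**Proof.** By hypothesis, two tied literals $q,q'$ form a feasible set unless $q'\equiv\bar q$. Let $F$ be the set of untied literals that are implied by some tied literal.

Take $p,p'\in F$, possibly equal, and tied literals with $q\Rightarrow p$ and $q'\Rightarrow p'$. If $\{p,p'\}$ is not feasible, then neither is $\{q,q'\}$, so $q'\equiv\bar q$. Then
$$q\Rightarrow p\Rightarrow\overline{p'}\Rightarrow\overline{q'}\equiv q,$$
and $p$ is tied, a contradiction. By Lemma 4.1 some $z^*\in R$ satisfies all of $F$. Let $\gamma$ be its untied part.

Let $z\in R$, and let $u$ be the result of overwriting. Consider two literals true in $u$. If both are tied, $z$ satisfies them, and if both are untied, $z^*$ does. Suppose that $q$ is tied, $p$ is untied, and $\{q,p\}$ is not feasible. Then $\bar p\in F$, so $p$ is false in $z^*$ and in $u$, a contradiction. By Lemma 4.1 the set of all literals true in $u$ is feasible, which means that $u\in R$. □

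## 5 Main result

**Theorem 1** *If $f$ is computed by a 2-DL of length $m$, then*
$$\kappa(f)\le r(f)\le(12\kappa(f)+4)\log m.$$

Fix such a list $(t_1,b_1),\dots,(t_m,b_m)$. We define certain sequences of its items. A long sequence will give a long comparison, while a small number of sequences will give a tree of small rank.

### 5.1 Supported sequences define paired lists

A partial assignment $\alpha$ *falsifies* a term if it sets one of its literals to 0. Let $head(\alpha)$ be the least $i$ such that $\alpha$ does not falsify $t_i$. We write $\alpha[l=1]$ for the extension of $\alpha$ that makes $l$ true, and similarly for other extensions.

**Definition 5.1** *We define by induction on $k$ when $\alpha$* supports *a sequence of indices $(i_1,\dots,i_k,j)$. We call $k$ its* order *and $b_j$ its* output.

**Basis:** *$\alpha$ supports $(j)$ if item $j$ fires on some input extending $\alpha$.*

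**Step:** *$\alpha$ supports $(i_1,\dots,i_k,j)$ if $b_{i_1}\ne b_j$ and there is a partial assignment $\beta\supseteq\alpha$, called a* witness, *such that:*

- *$head(\beta)=i_1$;*
- *$t_{i_1}$ has two literals $l,l'$, both unassigned in $\beta$;*
- *both $\beta[l=1,l'=0]$ and $\beta[l=0,l'=1]$ support $(i_2,\dots,i_k,j)$.*

A sequence supported by an extension of $\alpha$ is supported by $\alpha$. By induction, all indices of a sequence supported by $\alpha$ are at least $head(\alpha)$. The two extensions of $\beta$ in the definition have head greater than $i_1$, so supported sequences are strictly increasing.

**Lemma 5.1** *Every supported sequence has order at most $6\kappa(f)+1$.*

**Proof.** Let $(i_1,\dots,i_k,j)$ be supported. By Lemma 3.1 it suffices to project $f$ to a paired list of order $k$. Write $t_{i_h}=l_hl'_h$, and let
$$R=\{z:\text{item }j\text{ fires on }z,\text{ and }l_h(z)\ne l'_h(z)\text{ for }h=1,\dots,k\}.$$
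This is the solution set of a 2-CNF.

Unfold Definition 5.1 into a binary tree of depth $k$. Each branch ends in an input of $R$ that extends all witnesses on the branch. This gives two facts:

(a) the literals $l_1,\dots,l_k$ take all $2^k$ combinations of values on $R$;

(b) for every $h$ there are a partial assignment $\beta_h$ with $head(\beta_h)=i_h$ and two elements of $R$ that extend $\beta_h$ and differ on $l_h$.

For (b), take two branches that separate at step $h$.

Apply Lemma 4.2. By (a), no variable is tied to two indices. Define a projection as follows:

- untied variables receive their values in $\gamma$;
- the variable of $l_h$ is replaced so that $l_h$ becomes $x_h$;
- every other variable tied to $h$ is replaced so that its literal equivalent to $l_h$ becomes $y_h$.

By (a) and Lemma 4.2, every diagonal input is mapped into $R$, where item $j$ fires. By Remark 1, $t_j$ becomes identically true, and every earlier term becomes false or a term of some pair. Delete the items after $j$, the false items, and all but the first occurrence of each term. We obtain a list with default $b_j$ that meets the first condition of Definition 3.1.

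Since $l'_h\equiv\bar l_h$, item $i_h$ has become $(x_h\bar y_h,\bar b_j)$. It remains to check that it was not deleted. Suppose that some $t_i$ with $i<i_h$ also became $x_h\bar y_h$. Then both variables of $t_i$ are tied to $h$. The assignment $\beta_h$ falsifies $t_i$, so it assigns one of them. But the two inputs in (b) extend $\beta_h$ and differ on every variable tied to $h$, a contradiction. □

### 5.2 Few supported sequences give a tree of small rank

Let $N_c(\alpha)$ be the number of sequences with output $c$ supported by $\alpha$. If $f|_\alpha$ is not constant, then $N_0(\alpha)$ and $N_1(\alpha)$ are both positive.

**Lemma 5.2** *If $f|_\alpha$ is not constant, then $r(f|_\alpha)\le1+\lfloor\log(N_0(\alpha)N_1(\alpha))\rfloor$.*

**Proof.** By induction on the number of unassigned variables. If there are none, there is nothing to prove.

Let $B\ge1$ be the stated bound. The numbers $N_c$ do not increase when $\alpha$ is extended, so every proper extension gives a function of rank at most $B$. It therefore suffices to find an unassigned literal $l$ such that $f|_{\alpha[l=1]}$ has rank at most $B-1$, and to query it at the root.

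Let $i=head(\alpha)$. Since $f|_\alpha$ is not constant, $t_i$ has an unassigned literal. If it has only one, say $l$, then $f|_{\alpha[l=1]}$ is constant and we are done. Otherwise let $t_i=ll'$ and $c=\bar b_i$.

**Claim 1** $N_c(\alpha[l=1])+N_c(\alpha[l'=1])\le N_c(\alpha)$.

**Proof.** Let $S$ and $S'$ be the two sets of sequences counted on the left. We show that every $\sigma\in S$ begins with an index other than $i$ and is supported by $\alpha[l=1,l'=0]$.

- If $\sigma=(j)$, then $j\ne i$ because $b_j=c$. An input extending $\alpha[l=1]$ on which $j$ fires has $l'=0$, since otherwise $i$ would fire.
- If $\sigma=(i_1,\dots)$ has positive order and witness $\beta$, then $i_1\ne i$ because $\beta$ assigns $l$. So $head(\beta)>i$, and $\beta$ falsifies $t_i$. Hence $\beta$ sets $l'=0$.

The symmetric statement holds for $S'$. Thus for every $\sigma\in S\cap S'$ the sequence $(i,\sigma)$ is supported by $\alpha$, with $\alpha$ itself as witness. These sequences have output $c$ and lie outside $S\cup S'$. So
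$$N_c(\alpha)\ge|S\cup S'|+|S\cap S'|=|S|+|S'|.\qquad\square$$

By the claim, one of the two literals, say $l$, satisfies $N_c(\alpha[l=1])\le N_c(\alpha)/2$. Then $f|_{\alpha[l=1]}$ is constant or, by the inductive hypothesis, has rank at most $B-1$. □

**Proof of Theorem 1.** The lower bound is (1). For the upper bound assume that $f$ is not constant, and let $K=6\kappa(f)+2$. By Lemma 5.1 a supported sequence is an increasing sequence of at most $K$ indices, and there are at most $m^K$ of these. For the empty assignment we get $N_0+N_1\le m^K$, hence $N_0N_1\le m^{2K}/4$. Lemma 5.2 gives $r(f)\le2K\log m$. □

### 5.3 A gap in the growth of rank

**Theorem 2** *Let $\mathcal C$ be a class of 2-DL functions closed under projections. Exactly one of the following holds:*

1. *every $f\in\mathcal C$ on $n$ variables has $r(f)=O(\log n)$ and $s(f)=n^{O(\log n)}$;*
2. *$\mathcal C$ contains $x=y$ in every order, or $x\ne y$ in every order, or $x>y$ in every order. In this case, for every even $n$, it has a member on $n$ variables with $r(f)\ge n/2$ and $s(f)\ge2^{n/2}$.*

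**Proof.** If $\kappa$ is bounded on $\mathcal C$, Theorem 1 gives the first case. Otherwise one of the six comparisons occurs in arbitrarily large orders, hence in all orders. Exchanging $x$ and $y$ turns $<$ and $\le$ into $>$ and $\ge$. Fixing the last bits of $x$ and $y$ to 0 and 1 turns $\ge$ into $>$. The lower bounds follow from (1), and they exclude the first case. □

## 6 Limits of the characterization

### 6.1 The logarithm is necessary

We use lists in which every term but the last consists of two unnegated variables. We regard these terms as edges of a graph on the variables. A *block* is a run of consecutive items with a common output. An *induced matching* is a set of disjoint edges no two of which are joined by an edge.

**Lemma 6.1** *Let such a list be divided into blocks, the last item forming its own block. Suppose that, for every $i$, the graph of the first $i$ blocks has no induced matching with more than $\nu$ edges. Then the function computed has $\kappa\le\nu+2$.*

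**Proof.** Consider a projection to a comparison of order $k$, whose value on the diagonal is $b$. Take the first block containing a term that is true on some diagonal input. Its output is $b$. Let $G$ be the graph of the earlier blocks.

The chosen term involves at most two pairs $(x_h,y_h)$. Fix these pairs as in that diagonal input. We now have a projection to a comparison of order at least $k-2$, under which the chosen term is identically true and every edge of $G$ is false on the diagonal.

For each remaining pair $h$, some input that is diagonal outside pair $h$ has value $\bar b$. It must satisfy an edge $e_h$ of $G$. By Remark 1, $e_h$ has become $x_h\bar y_h$ or $\bar x_hy_h$. For $h\ne h'$, an end of $e_h$ and an end of $e_{h'}$ are distinct variables, and they are true together on some diagonal input. So they are not adjacent in $G$. The edges $e_h$ thus form an induced matching, and $k-2\le\nu$. □

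**Theorem 3** *For all $d\ge0$ and $q\ge1$ there is a 2-DL function $f_{d,q}$ on $n=2q3^d$ variables with*
$$\kappa(f_{d,q})\le3,\qquad r(f_{d,q})\ge d+1,\qquad s(f_{d,q})\ge\binom{q+d+1}{d+1}.$$
*For $q=3^d$ this gives $r\ge\log_9n$ and $s=n^{\Omega(\log n)}$. So both bounds in case 1 of Theorem 2 are optimal.*

**Proof.** Write $[P,c]$ for the block of all items $(uw,c)$ with $(u,w)\in P$. We define a sequence of blocks $E_d$ on two disjoint sets of variables $U$ and $W$.

**Basis:** $E_0=[U\times W,1]$, with $|U|=|W|=q$.

**Step:** Take copies $E^0,E^1,E^2$ of $E_{d-1}$ on disjoint sets $(U_i,W_i)$, $i=0,1,2$. Let $U=\bigcup U_i$, $W=\bigcup W_i$, and
$$E_d=E^1,\ \Big[\bigcup_{i>j}U_i\times W_j,\ 0\Big],\ E^0,\ E^2.$$
We call the new block the *connecting* block. Let $f_{d,q}$ be computed by $E_d,(1,0)$.

In the graph of any initial sequence of blocks, the neighbourhoods of the vertices of $U$ are totally ordered by inclusion. This is clear for $E_0$, and it holds by induction while we are inside $E^1$. From the connecting block on, the neighbourhood of $u\in U_i$ consists of $\bigcup_{j<i}W_j$ and its neighbourhood in an initial sequence of blocks of $E^i$, so induction applies again. A bipartite graph with this property has no induced matching with two edges. Lemma 6.1 gives $\kappa\le3$.

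**Claim 2** *For $d\ge1$, every variable $v$ and every value $a$, the function $f_{d-1,q}$ is a projection of $f_{d,q}|_{v=a}$.*

**Proof.** Select copy 2 if $v\in U_1$, copy 0 if $v\in W_1$, and copy 1 otherwise. Set to 0 all variables outside the selected copy, except $v$. In the first two cases, every item of $E_d$ outside the selected copy is falsified. In the third case the only other items that can survive are in the connecting block. They follow $E^1$ and have the same output as the default, so they have no effect. □

Since $f_{0,q}$ is not constant, Claim 2 and Lemma 2.1 give $r(f_{d,q})\ge d+1$.

Put $S(d,q)=s(f_{d,q})$ and $S(-1,q)=S(d,0)=1$. The variables come in $2\cdot3^d$ groups of size $q$, the two sides of the copies of $E_0$. Setting one variable of each group to 0 gives $f_{d,q-1}$, so this function is a projection of $f_{d,q}|_{v=0}$ for every $v$. By Lemma 2.1 and Claim 2,
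$$S(d,q)\ge S(d,q-1)+S(d-1,q).$$
Pascal's rule gives the stated bound, which is at least $(q/(d+1))^{d+1}$. □

### 6.2 The product is nearly optimal

Theorem 3 would still allow a bound of the form $O(\kappa+\log n)$. This fails already for monotone 2-DNFs.

**Theorem 4** *For all $k\ge1$ and $d\ge4$ there is a monotone 2-DNF $f$ on $n=k\cdot d!$ variables with $\kappa(f)\le9k+2$ and $r(f)\ge k(d-3)$. For $k\le d!$ the latter bound is $\Omega(k\log n/\log\log n)$.*

**Proof.** For a finite nonempty set $S$ we define a graph $G_S$ with $|S|!$ vertices, each having a *colour* in $S$.

**Basis:** $G_{\{a\}}$ is one vertex of colour $a$.

**Step:** $G_S$ has one *part* for each $i\in S$, which is a copy of $G_{S\setminus\{i\}}$. A vertex of colour $a$ in part $i$ gets the *label* $\{i,a\}$. Vertices in different parts are adjacent exactly when their labels are disjoint.

By induction, adjacent vertices have different colours. An edge is either *crossing*, with disjoint labels, or *inner* to a part $i$, with labels $\{i,a\},\{i,b\}$ and $a\ne b$.

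**Claim 3** *An induced matching $M$ of $G_S$ has at most 9 edges, and at most 3 if it uses only two colours.*

**Proof.** By induction on $|S|$, we may assume that $M$ is not contained in one part. Vertices with disjoint labels are adjacent, so labels on different edges of $M$ intersect.

1. *$M$ has at least two crossing edges.* After renaming, two of them have labels $\{1,2\},\{3,4\}$ and $\{1,3\},\{2,4\}$. Every other label of $M$ meets all four, so it is $\{1,4\}$ or $\{2,3\}$. Any further edge carries both of these. As they are disjoint, there is at most one such edge, and $|M|\le3$.

2. *$M$ has exactly one crossing edge.* Let its ends have parts $i,j$ and colours $a,b$ respectively. The labels of the inner edges are among $\{i,j\},\{j,a\},\{a,b\},\{b,i\}$ and intersect pairwise, so at most two different ones occur. Hence the inner edges lie in one part and use two colours, and $|M|\le4$ by induction. Suppose that $M$ uses only the colours $a,b$. An inner edge in part $c$ would have $\{c,a\}$ meeting $\{j,b\}$ and $\{c,b\}$ meeting $\{i,a\}$. This forces $j=c=i$, which is impossible, so then $|M|=1$.

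3. *$M$ has no crossing edge.* Its labels intersect pairwise. They have no common element, since that element would be the part of every edge. So they lie in a set of three elements. Then $M$ meets at most three parts and uses two colours in each, and $|M|\le9$ by induction. As it meets at least two parts, it uses three colours. □

Let $f$ be the disjunction of the edges of $k$ disjoint copies of $G_S$, with $|S|=d$. Lemma 6.1 gives $\kappa(f)\le9k+2$.

For the rank, we show that the function of a disjoint union of graphs $G_{S_i}$ with $|S_i|\ge3$ has rank at least $\sum_i(|S_i|-3)$, by induction on this sum. Graphs with $|S_i|=3$ have no edges and can be discarded. If the sum is positive, there is an edge, so the function is not constant.

Let $v$ be any vertex, say of colour $a$ in $G_{S_i}$. It lies outside part $a$ and has no neighbour there, because all labels in that part contain $a$. Set to 0 the other vertices of $G_{S_i}$ outside part $a$. Whatever the value of $v$, this replaces $G_{S_i}$ by $G_{S_i\setminus\{a\}}$. Lemma 2.1 completes the induction. □

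### 6.3 Width three

A system of linear equations over $\mathbb F_2$, each on at most three variables, is a 3-CNF and hence a 3-DL.

**Lemma 6.2** *Let $f$ be the indicator of an affine subspace $A\subseteq\mathbb F_2^n$ of dimension $k$.*

1. *$r(f)\le k+1$.*
2. *If no two points of $A$ differ in exactly one coordinate, then $r(f)\ge k$.*
3. *If $A$ is linear and any two of its nonzero vectors have a 1 in common, then $\kappa(f)\le1$.*

**Proof.** (1) Query $k$ coordinates that determine a point of $A$, and check the others with a tree of rank at most one.

(2) By induction on $k$. Let $k\ge1$, and fix the coordinates that are constant on $A$ to their values. The function is not constant, and every remaining variable splits $A$ into two affine spaces of dimension $k-1$ satisfying the hypothesis. Apply Lemma 2.1.

(3) Otherwise $f$ projects to a comparison of order 2. Its true inputs form an affine space, and their number is 4, 12, 6 or 10, so it is $x=y$. Starting from the zero input, flip $x_1$ and $y_1$ together, or $x_2$ and $y_2$ together. The two resulting changes in the original variables are nonzero vectors of $A$ with disjoint supports, a contradiction. □

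We use the following result of Gallager [Ga]. There is $\delta>0$ such that, for infinitely many $N$, some system of $N/2$ homogeneous equations in $z_1,\dots,z_N$, each on six variables, has at least $\delta N$ ones in every nonzero solution.

**Theorem 5**

1. *For infinitely many $n$ there is a 3-DL function on $n$ variables with $\kappa\le1$ and rank $\Omega(n)$.*
2. *There is a class of 3-DL functions, closed under projections, whose largest rank on $n$ variables is $\Theta(\sqrt n)$.*

**Proof.** (1) Take Gallager's system, with $N$ large. There is a graph on $\{1,\dots,N\}$ with $O(N)$ edges in which any two disjoint sets of size at least $\delta N$ are joined by an edge. Indeed, $\lceil2N/\delta^2\rceil$ independent random pairs fail to join two given sets with probability at most $e^{-2N}$, and there are at most $3^N$ choices of the sets.

For each edge $ij$ add a variable $z_{ij}$ and the equation $z_{ij}=z_i+z_j$. Split each equation on six variables into four equations on three, using three new variables for partial sums. The new system has $O(N)$ variables. Its solution space has dimension at least $N/2$ and minimum weight at least $\delta N$.

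Take two nonzero solutions. If their supports among $z_1,\dots,z_N$ are disjoint, some edge $ij$ joins these supports, and $z_{ij}=1$ in both solutions. So they always have a 1 in common, and Lemma 6.2 applies.

(2) For $p\ge2$ let $A_p$ be defined by $z_{ij}=z_i+z_j$ for all $1\le i<j\le p$. It has dimension $p$ and no vector of weight one. So its indicator has $p(p+1)/2$ variables and rank at least $p$. Consider the class of all projections of these indicators. Its largest rank on $n$ variables is $\Omega(\sqrt n)$.

Conversely, let $g\not\equiv0$ be a member on $n$ variables, and let $k$ be the dimension of $g^{-1}(1)$. We may assume that every variable of $g$ occurs in the substitution, which is then an injective affine map. The differences between images of true inputs form a subspace $D$ of some $A_p$, of dimension $k$.

Coordinates that were replaced by literals of the same variable agree on $D$, and those replaced by constants vanish on $D$. So the coordinates give at most $n$ distinct nonzero linear forms on $D$. On the other hand, $k$ of the $z_i$ are linearly independent on $D$. Together with their sums $z_{ij}$ they give $k(k+1)/2$ such forms. Hence $k\le\sqrt{2n}$, and $r(g)\le\sqrt{2n}+1$ by Lemma 6.2. □

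## 7 Comparing the widths and conclusions

The converse of Blum's inclusion behaves differently at each of the first three widths.

- At width one it holds without conditions.
- At width two it holds up to a logarithmic factor, once long comparisons are excluded. Moreover, the tree built in Lemma 5.2 always queries a variable of the first term not yet falsified. So reading the list from the top, choosing which literal of the current term to test, and stopping when the value is determined, is enough to come within a factor $O(\log m)$ of the optimal rank. This bears on the question in [G] about the effect of the order of literals on the recovered tree.
- At width three, comparisons do not control the rank. By Theorem 5(2), no other family of obstacles can restore the gap of Theorem 2.

We leave the following problems open.

1. Can the factor $\log\log n$ between Theorems 1 and 4 be removed?
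2. Can a 2-DNF with bounded $\kappa$ have rank $\Omega(\log n)$, or does Theorem 3 need alternating outputs?
3. Does Theorem 2 extend to lists of any fixed width whose terms have no negated variables?
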